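# A Short Proof of the BlockShrink Risk Bound in the φ-Mixing Framework

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the theorem of Badaoui and Rhomari that the BlockShrink wavelet estimator of a bounded density on $[0,1]$, of Sobolev regularity $1/2<s<N+1$, has integrated $L_2$-risk $O(n^{-2s/(1+2s)})$ under uniform mixing. Here $N$ is the regularity of the wavelet. The estimator and its threshold are unchanged, and the mixing coefficients need only be $O(d^{-3})$ at lag $d$. No coupling or concentration theorem is used.

## 1 Introduction

Thresholding allows a wavelet density estimator to adapt to an unknown regularity. When the coefficients are examined one at a time, as in Donoho et al. [6], the rate carries a logarithmic factor. For independent data, Hall et al. [7], Cai [4] and Chesneau [5] showed that this factor can be removed by keeping or discarding neighbouring coefficients together.

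For β-mixing data, Tribouley and Viennet [16] treated thresholding by whole levels, and Lerasle [10] treated model selection. Badaoui and Rhomari [1] considered the BlockShrink estimator $f_n^b$ of a bounded density of Sobolev regularity $s$. For mixing coefficients $\phi(d)\le c\,d^{-(\theta+1)}$ with $\theta>6-4/(2N+3)$, their main theorem gives

$$\mathbb E\|f-f_n^b\|_2^2\le Cn^{-\frac{2s}{1+2s}}.$$

Their argument combines Berbee's coupling [2], Talagrand's inequality [15], a fourth-moment bound from [16], and a repeated splitting of the risk. For φ-mixing sequences one could also turn to Samson's inequality for empirical processes [14], which itself rests on transportation inequalities.

The purpose of this note is to prove the theorem directly from the definition of φ-mixing, for every $\theta\ge2$. We follow the function $\exp\sqrt{T^2+|x|^2}$ along the partial sums that make up one block of empirical coefficients. Concavity of the square root bounds each step by a scalar variable, whose exponential moment is controlled by its first two moments. Dependence costs an additive error $C\phi(q)$ per step, where $q$ is the gap between steps. The risk bound then follows from a single inequality per block.

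Several ingredients are classical. The covariance bounds are those of Ibragimov [8], the separation of odd and even intervals goes back to Bernstein, and the blockwise comparison with an ideal risk follows Cai [4]. Iterating the exponential moment of a smooth function of the norm is the method of Pinelis [12], developed for dependent sums by Blanchard and Zadorozhnyi [3]. The function $\exp\sqrt{1+|x|^2}$ is also a familiar Lyapunov function for Markov processes. Our inequality (7) is close to the pathwise bounds by which Rakhlin and Sridharan [13] reduce vector martingales to scalar ones. Janz [9] gives martingale inequalities that separate the total variance from the variance in one direction, as we need to do. None of these results is assumed below.

Section 2 fixes the basis and the class of densities. Section 3 defines the estimator and states the results, and Sect. 4 proves them.

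## 2 Wavelets and Sobolev Space

As in [1], the support is normalized to $[0,1]$, where the estimator is defined. Data supported in $[-A,A]$ are first mapped affinely to $[0,1]$, and $f$ is then the density of the rescaled data.

Let $\{\varphi_{\tau k};\ \psi_{jk},\ j\ge\tau\}$ be an orthonormal wavelet basis of $L_2([0,1])$, periodic or boundary adjusted, built from an $N$-regular mother wavelet $\psi$ (see Meyer [11]). For $j_0\ge\tau$ we have

$$f=\sum_{k=0}^{2^{j_0}-1}\alpha_{j_0k}\varphi_{j_0k}+\sum_{j\ge j_0}\sum_{k=0}^{2^j-1}\beta_{jk}\psi_{jk}.$$

Besides orthonormality and the boundedness of each basis function, we use two properties. For all $j\ge\tau$, all $x$ and all $I\subset\{0,\dots,2^j-1\}$,

$$\sum_k\psi_{jk}(x)^2\le C2^j,\qquad \sum_{k\in I}\|\psi_{jk}\|_1\|\psi_{jk}\|_\infty\le \operatorname{card}(I)\,\|\psi\|_1\|\psi\|_\infty+C. \tag{1}$$

The first expresses the localization of the wavelets. For the second, each product equals $\|\psi\|_1\|\psi\|_\infty$ when $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, which is the convention of [1]. Boundary adjustment changes a bounded number of products per level by a bounded amount. Periodization increases each product by at most $C2^{-j}$, since $\psi$ decays rapidly.

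We write $\mathcal F(M_1,M_2)$ for the set of densities on $[0,1]$ with $\|f\|_{\mathbf H^s}\le M_1$ and $\|f\|_\infty\le M_2$. The Sobolev norm is defined through the wavelet coefficients, as in [1], and we use only the consequence

$$\sum_{j\ge\tau}2^{2js}\sum_k\beta_{jk}^2\le M_1^2 .$$

## 3 BlockShrink Estimator

Let $X_1,\dots,X_n$ be observations of a strictly stationary process $(X_i)_{i\in\mathbb Z}$ with marginal density $f$, and put

$$\hat\alpha_{j_0k}=\frac1n\sum_{i=1}^n\varphi_{j_0k}(X_i),\qquad \hat\beta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(X_i).$$

Take $2^{j_0}\asymp(\log n)^\varepsilon$ with $\varepsilon>2$, and $2^{j_1}\asymp n^{1/2}$. For $j_0\le j\le j_1$, the indices $0,\dots,2^j-1$ are divided into consecutive blocks $\mathcal B_{jK}$, $K\in\mathcal A_j$, of length $l_j\le2^j$. The last block may be shorter. The lengths $l_j$ are nondecreasing in $j$, and $l_{j_0}\asymp(\log n)^\varepsilon$. The estimator is

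$$f_n^b=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_{K\in\mathcal A_j}I_{\{\hat b_{jK}\ge\lambda\}}\sum_{k\in\mathcal B_{jK}}\hat\beta_{jk}\psi_{jk},\qquad \hat b_{jK}=\Big(l_j^{-1}\sum_{k\in\mathcal B_{jK}}\hat\beta_{jk}^2\Big)^{1/2}. \tag{2}$$

The uniform mixing coefficients are

$$\phi(d)=\sup\big\{|\mathbb P(E\mid E')-\mathbb P(E)|:\ E'\in\sigma(X_i,\,i\le0),\ \mathbb P(E')>0,\ E\in\sigma(X_i,\,i\ge d)\big\}.$$

Since $X_0$ has no atoms, $\phi(0)=1$. We set

$$B=\sum_{d\ge0}\phi(d),\qquad D=\|\psi\|_1\|\psi\|_\infty\|f\|_\infty,\qquad \sigma^2=(4B-3)D.$$

Because $\|\psi\|_2=1$ and $f$ is a density on $[0,1]$, we have $D\ge1$, and hence $\sigma\ge1$.

**Theorem 1** *Let $f\in\mathcal F(M_1,M_2)$ with $1/2<s<N+1$. Suppose that $\phi(d)\le c\,d^{-(\theta+1)}$ for all $d\ge1$, with $\theta\ge2$. Then, for the threshold $\lambda=4BD/\sqrt n$,*

$$\mathbb E\|f-f_n^b\|_2^2\le Cn^{-\frac{2s}{1+2s}},$$

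*where $C$ is independent of $n$ and uniform over such densities and processes. The same bound holds for $\lambda=\kappa/\sqrt n$ whenever $2\sigma+2\le\kappa\le\kappa_0$, with $C$ depending also on $\kappa_0$.*

Since $6-4/(2N+3)>2$, this contains Theorem 1 of [1]. The threshold $4BD/\sqrt n$ is the one in the statement of that theorem. Its proof works with $4\sqrt{4BD}/\sqrt n$ instead, and this value is covered too, because $4\sqrt{4BD}\ge4\sigma\ge2\sigma+2$. The estimator involves neither $s$ nor $M_1$, so we also recover the corollary of [1].

**Corollary 1** *Under the conditions of Theorem 1, $f_n^b$ is adaptive: the same estimator attains the rate $n^{-2s/(1+2s)}$ on $\mathcal F(M_1,M_2)$ for all $1/2<s<N+1$ and $M_1,M_2>0$.*

The theorem rests on two propositions, both under its assumptions. We write $|\cdot|$ for the Euclidean norm.

**Proposition 1** *For every bounded function $h$ on $[0,1]$ and every $m\ge1$,*

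$$\frac1m\operatorname{Var}\sum_{i=1}^mh(X_i)\le\min\big\{(4B-3)\|f\|_\infty\|h\|_1\|h\|_\infty,\ \ C\|h\|_2^2\big\}.$$

**Proposition 2** *Let $j_0\le j\le j_1$, $K\in\mathcal A_j$ and $Z=\sqrt n\,(\hat\beta_{jk}-\beta_{jk})_{k\in\mathcal B_{jK}}$. Then*

$$\mathbb E\,e^{|Z|/2}\le Ce^{\sigma\sqrt{l_j}}.$$

*Remark 1* Proposition 2 replaces Proposition 2 of [1], whose printed proof drops the term $1/n$ from a minimum inside an exponential. If that term is kept, the probability is bounded only by a constant. The cause is that the variance in a single direction is bounded there by a multiple of $l_j$. The second bound in our Proposition 1 avoids this loss.

## 4 Derivations

The letter $C$ denotes constants that depend only on the basis, on $s,M_1,M_2,c,\varepsilon,\kappa_0$, and on the constants implied by $\asymp$.

We use mixing in the following form. Let $U$ and $V$ be random vectors, measurable for $\sigma(X_i,\,i\le t)$ and $\sigma(X_i,\,i\ge t+d)$ respectively. Let $P$ be the law of $V$, and let $P_u$ be its conditional law given $U=u$. By the definition of $\phi$, each Borel set $E$ satisfies $|P_U(E)-P(E)|\le\phi(d)$ almost surely. Letting $E$ run through a countable generating algebra, we obtain

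$$\text{the measure } |P_u-P| \text{ has total mass at most } 2\phi(d),\ \text{for almost every } u. \tag{3}$$

**Proof of Proposition 1** Take $U=X_0$ and $V=X_d$, and put $\Delta(u)=\int h\,d(P_u-P)$. Then

$$\gamma_d:=\operatorname{Cov}(h(X_0),h(X_d))=\mathbb E[h(X_0)\Delta(X_0)].$$

By (3) and the Cauchy–Schwarz inequality,

$$|\Delta(u)|\le2\phi(d)\|h\|_\infty,\qquad \Delta(u)^2\le2\phi(d)\int h^2\,d(P_u+P).$$

The second inequality gives $\mathbb E\Delta(X_0)^2\le4\phi(d)\,\mathbb Eh(X_0)^2$. Consequently,

$$|\gamma_d|\le2\phi(d)\|f\|_\infty\|h\|_1\|h\|_\infty,\qquad |\gamma_d|\le2\sqrt{\phi(d)}\,\|f\|_\infty\|h\|_2^2 .$$

The quantity to be bounded is at most $\|f\|_\infty\|h\|_2^2+2\sum_{d\ge1}|\gamma_d|$. The claim follows from $\|h\|_2^2\le\|h\|_1\|h\|_\infty$, $\sum_{d\ge1}\phi(d)=B-1$ and $\sum_{d\ge1}\sqrt{\phi(d)}\le C$. ∎

**Proof of Proposition 2** Put $q=\lceil n^{1/4}\rceil$ and $T=\sigma\sqrt{l_j}/2\ge1/2$. Write $Z=\sum_{i=1}^n\xi_i$, where

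$$\xi_i=n^{-1/2}\big(\psi_{jk}(X_i)-\beta_{jk}\big)_{k\in\mathcal B_{jK}}.$$

These vectors are centred, and (1) gives

$$|\xi_i|\le C2^{j/2}n^{-1/2}\le Cn^{-1/4}. \tag{4}$$

Let $Y$ be a sum of $m\le q$ consecutive vectors $\xi_i$. Then $\mathbb EY=0$ and $|Y|\le C$. The first bound of Proposition 1, applied to each $\psi_{jk}$ and summed by (1), gives

$$\mathbb E|Y|^2\le\frac mn(4T^2+C). \tag{5}$$

The second bound, applied to $h=\sum_ka_k\psi_{jk}$, for which $\|h\|_2=|a|$, gives

$$\mathbb E\langle a,Y\rangle^2\le C\frac mn\qquad\text{for }|a|\le1. \tag{6}$$

1. **One step.** Let $F(x)=\sqrt{T^2+|x|^2}$. Fix $x$ and put $a=x/F(x)$, so that $|a|\le1$. By concavity of the square root,

   $$F(x+Y)-F(x)\le\frac{2\langle x,Y\rangle+|Y|^2}{2F(x)}\le\langle a,Y\rangle+\frac{|Y|^2}{2T}=:W. \tag{7}$$

   We have $|W|\le C$, and hence $e^W\le1+W+CW^2$. By (5), (6) and $|Y|\le C$,

   $$\mathbb EW\le\frac mn(2T+C),\qquad \mathbb EW^2\le2\,\mathbb E\langle a,Y\rangle^2+\frac C{T^2}\,\mathbb E|Y|^2\le C\frac mn .$$

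   Thus, for every fixed $x$,

   $$\mathbb E\,e^{F(x+Y)-F(x)}\le1+\frac mn(2T+C).$$

   Now let $U$ be a sum of vectors $\xi_i$ whose indices precede those of $Y$ by at least $q$. Since $F$ is 1-Lipschitz, $e^{F(x+Y)-F(x)}\le e^{|Y|}\le C$. By (3), conditioning on $U=x$ therefore changes the last expectation by at most $C\phi(q)$. Multiplying by $e^{F(x)}$ and integrating over the law of $U$, we get

   $$\mathbb E\,e^{F(U+Y)}\le\exp\Big(\frac mn(2T+C)+C\phi(q)\Big)\,\mathbb E\,e^{F(U)}. \tag{8}$$

2. **Iteration.** Cut $\{1,\dots,n\}$ into consecutive intervals of length $q$, the last one possibly shorter. Let $Z_1$ and $Z_2$ be the sums of the $\xi_i$ over the odd and the even intervals, and let $n_1$ and $n_2$ be their numbers of terms. There are at most $2n/q$ intervals, and $(n/q)\phi(q)\le cnq^{-4}\le c$. Applying (8) to the successive intervals of one parity, starting from $F(0)=T$, we obtain

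   $$\mathbb E\,e^{F(Z_\nu)}\le C\exp\big(T+2Tn_\nu/n\big),\qquad\nu=1,2.$$

   Finally, $|Z|\le F(Z_1)+F(Z_2)$ and $n_1+n_2=n$. The Cauchy–Schwarz inequality gives

   $$\mathbb E\,e^{|Z|/2}\le\big(\mathbb E\,e^{F(Z_1)}\,\mathbb E\,e^{F(Z_2)}\big)^{1/2}\le Ce^{2T}=Ce^{\sigma\sqrt{l_j}}.\qquad ∎$$

**Proof of Theorem 1** The constant $4BD$ is bounded in terms of $\psi$, $M_2$ and $c$, and

$$4BD=\sigma^2+3D\ge\sigma^2+3\ge2\sigma+2 .$$

It therefore suffices to treat $\lambda=\kappa/\sqrt n$ with $2\sigma+2\le\kappa\le\kappa_0$.

1. **Risk of one block.** Fix a block. Write $l=l_j$ and $b=\sqrt n\,(\beta_{jk})_{k\in\mathcal B_{jK}}$, and let $Z$ be as in Proposition 2. The block is kept exactly when $|b+Z|\ge\kappa\sqrt l$. Its contribution to $\|f-f_n^b\|_2^2$ is $L^2/n$, where $L=|Z|$ if it is kept and $L=|b|$ otherwise. In both cases,

   $$L\le\kappa\sqrt l+|Z|. \tag{9}$$

   Let $G=\{|Z|<(2\sigma+1)\sqrt l\}$. By Proposition 2 and Markov's inequality,

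   $$\mathbb P(G^c)\le Ce^{-\sqrt l/2}\le Cn^{-2},$$

   because $\sqrt l\ge C^{-1}(\log n)^{\varepsilon/2}$ and $\varepsilon>2$.

   On $G$, inequality (9) gives $L\le2\kappa\sqrt l$. If moreover $|b|\le\sqrt l$, then $|b+Z|<\kappa\sqrt l$, so the block is discarded and $L=|b|$. Thus $L^2\le4\kappa^2\min(|b|^2,l)$ on $G$. On $G^c$, we use (9), (4) and $l\le C\sqrt n$ to get $L^2\le Cn^{3/2}$. Altogether,

   $$\mathbb EL^2\le C\min(|b|^2,l)+Cn^{-1/2}. \tag{10}$$

2. **Summation.** At level $j$, the sum of the $|b|^2$ over the blocks is at most $nM_1^22^{-2js}$, and the sum of the $l$ is at most $2^{j+1}$. There are at most $C\sqrt n$ blocks in all. Proposition 1 gives $\operatorname{Var}\hat\alpha_{j_0k}\le C/n$. By Parseval's identity and (10),

   $$\mathbb E\|f-f_n^b\|_2^2\le C\frac{2^{j_0}}n+C\sum_{j=j_0}^{j_1}\min\Big(2^{-2js},\frac{2^j}n\Big)+\frac Cn+M_1^22^{-2j_1s}.$$

   Splitting the sum at $2^j=n^{1/(1+2s)}$ leaves two geometric series, each at most $Cn^{-2s/(1+2s)}$. The first and third terms are at most $C(\log n)^\varepsilon/n$, which is of smaller order. The last term is at most $Cn^{-s}\le Cn^{-2s/(1+2s)}$, since $s>1/2$. ∎
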